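# Dimension-Free Approximation of Concave Quadratic Programs via Linear and Doubly Nonnegative Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study upper bounds on the maximum of a convex quadratic function over a polytope given by $m$ linear constraints on nonnegative variables. We ask whether the quality of these bounds is controlled by $m$ alone, however many variables there are. It is, and we determine the exact order. The doubly nonnegative (DNN) relaxation overestimates the range of the objective by a factor of at most $1+3.04\sqrt m$. So do its linear part and a lifted form of Konno's bound, and the order $\sqrt m$ is attained for all three. The lifted form of Tuy's bound has worst-case ratio $\Theta(m)$. The linear and DNN relaxations are always exact if and only if $m\le2$. For indefinite objectives their worst-case ratio is $\Theta(m)$. We also give a deterministic algorithm that finds a feasible point with ratio $1+12\sqrt m$.

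## 1 Introduction

### 1.1 Background

Our object is the concave quadratic program (QP)

$$\Phi^*:=\max_{y\in\mathcal F}\ \Phi(y),\qquad \Phi(y)=y^\top Qy+2d^\top y+\nu,\qquad \mathcal F=\{y\in\mathbb R^k:F^\top y\le w,\ y\ge0\},\tag{1}$$

with $Q\succeq0$ and $F\in\mathbb R^{k\times m}$. Throughout, $\mathcal F$ is bounded and some point satisfies all its inequalities strictly.

Qu, Zeng and Lou [18] solve (1) by a cutting plane method. They certify cuts by a sequence of increasingly strong bounds: those of Tuy [21] and Konno [8], a linear programming (LP) bound, and the doubly nonnegative (DNN) bound. Their instances from computational biology have a particular shape. The dimension $k$ grows with the data and reaches $819$, while $m$ always equals $22$. Each cut raises $m$ by only one. This suggests the following question.

*How far can these bounds be from $\Phi^*$ when $m$ is given and $k$ is arbitrary?*

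Let $\Phi_*:=\min_{\mathcal F}\Phi$ and $\Gamma:=\Phi^*-\Phi_*$, and assume $\Gamma>0$. The *ratio* of an upper bound $\bar\Phi$ is $(\bar\Phi-\Phi_*)/\Gamma$. If $\Phi\ge0$ on $\mathcal F$, a ratio of at most $\rho$ implies $\bar\Phi\le\rho\,\Phi^*$.

### 1.2 Related work

Good ratios are known for centrally symmetric problems. For positive semidefinite forms, the semidefinite relaxation has ratio $\pi/2$ on a cube [15] and a ratio logarithmic in the number of constraints on an intersection of centered slabs [14]. For general polytopes, the guarantees we know of grow with the dimension. Inscribed ellipsoids give a ratio quadratic in the number of variables [5]. Brieden et al. [4] approximate the maximum of the Euclidean norm within $O(\sqrt{k/\log k})$, which means $O(k/\log k)$ for its square. Vavasis [22] gave an approximation scheme whose cost is exponential in the rank of $Q$. Enumerating the $\binom{k+m}{m}$ candidate bases solves (1) exactly, but there are more than $10^{43}$ of them when $k=819$ and $m=22$.

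The linear part of the DNN relaxation comes from the reformulation-linearization technique (RLT) [19]. Qiu and Yıldırım [17] gave conditions for its exactness and listed its vertices in the case of one equality constraint. Further bounds for concave QP appear in [6,23]. For bilinear objectives over products of simplices, the theory of nonlocal games provides ratios linear in the number of simplices and independent of their sizes [2,16]. We are not aware of an earlier guarantee for general polytopes that depends on $m$ alone.

The closest geometric result is due to Tikhomirov [20]. In polar form it says that, for $m\le k$, if a polytope in $\mathbb R^k$ with $k+m$ facets lies between two concentric balls, then their radii differ by a factor of at least $ck/\sqrt m$. Our main inequality extends this to ellipsoids (Remark 1). Its proof uses a theorem of Ball and Prodromou [3] on sections of the cube.

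### 1.3 Review of the four bounds

Let $n=k+m$ and $A=(F^\top\ \ \mathbf I)$. We identify $y$ with its slack vector $x=(y,\,w-F^\top y)$, so that $\mathcal F$ becomes

$$\mathcal P:=\{x\in\mathbb R^n:Ax=w,\ x\ge0\}.$$

Let $\mathcal T$ be the set of vectors $\theta>0$ with $\theta^\top x=1$ on $\mathcal P$. Since $\mathcal P$ is bounded, Gordan's theorem gives a positive vector in the row space of $A$, so $\mathcal T$ is nonempty. Fix $a\in\mathcal T$. The linear span $\mathcal L$ of $\mathcal P$ has dimension $k+1$, and $\{x\in\mathcal L:a^\top x=1\}=\{x:Ax=w\}$. Hence

$$\operatorname{codim}\mathcal L=m-1,\qquad \mathcal L\cap\mathbb R^n_+=\mathbb R_+\mathcal P.\tag{2}$$

Choose a symmetric matrix $H$ with $x^\top Hx=\Phi(y)$ on $\mathcal P$, and put

$$\mathcal X:=\{X=X^\top:\ X\ge0,\ \text{all columns of }X\text{ lie in }\mathcal L,\ a^\top Xa=1\}.$$

The RLT and DNN bounds are

$$\bar\Phi^{\rm RLT}:=\max_{X\in\mathcal X}\langle H,X\rangle,\qquad \bar\Phi^{\rm DNN}:=\max_{X\in\mathcal X,\ X\succeq0}\langle H,X\rangle.$$

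They do not depend on the choice of $a$ and $H$. Written in the coordinates $(y,1)$, the second program is the Shor form of the DNN relaxation in [18, Lemma 1]. By (2), every $X\in\mathcal X$ can be written as

$$X=\sum_{i=1}^nx_i\,e_i(z^i)^\top,\qquad\text{where } x=Xa\in\mathcal P\text{ and } z^1,\dots,z^n\in\mathcal P.\tag{3}$$

The bounds of Tuy and Konno use an enclosing simplex. We take this simplex in the slack space and optimize over it. Each $\theta\in\mathcal T$ defines a simplex containing $\mathcal P$, with vertices $e_i/\theta_i$. Let $\tilde\Phi$ range over the convex quadratic functions on $\mathbb R^n$ that agree with $\Phi$ on $\mathcal P$. Let $\tilde\Psi$ be the symmetric biaffine function with $\tilde\Psi(x,x)=\tilde\Phi(x)$. The *lifted* Tuy and Konno bounds are

$$\bar\Phi^{\rm Tuy}:=\inf_{\theta,\tilde\Phi}\ \max_i\tilde\Phi(e_i/\theta_i),\qquad \bar\Phi^{\rm Kon}:=\inf_{\theta,\tilde\Phi}\ \max_{i}\ \max_{z\in\mathcal P}\tilde\Psi(e_i/\theta_i,z).$$

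In analogy with [18, Theorem 2], we have

$$\bar\Phi^{\rm Tuy}\ge\bar\Phi^{\rm Kon}\ge\bar\Phi^{\rm RLT}\ge\bar\Phi^{\rm DNN}\ge\Phi^*.\tag{4}$$

The first inequality holds because convexity gives

$$2\tilde\Psi(x,z)\le\tilde\Phi(x)+\tilde\Phi(z).\tag{5}$$

For the second, choose $H$ to represent $\tilde\Phi$ on the hyperplane $\theta^\top x=1$. Then (3) gives $\langle H,X\rangle=\sum_i\theta_ix_i\tilde\Psi(e_i/\theta_i,z^i)$, which is a convex combination. The last two inequalities are immediate.

### 1.4 Approach and contribution

For each bound, let $\rho^\bullet(m)$ be the supremum of its ratio over all dimensions $k$ and all instances of (1) with at most $m$ constraints. We determine the order of each of these quantities, and of their analogues for indefinite $Q$.

| Objective | Bound | Worst-case ratio at least | Worst-case ratio at most | Theorems |
|---|---|---|---|---|
| convex | lifted Tuy | $m$ | $1+9.22\,m$ | 1, 2 |
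| convex | lifted Konno, RLT, DNN | $10^{-4}\sqrt m$ | $1+3.04\sqrt m$ | 1, 2 |
| arbitrary | RLT, DNN | $m/2$ | $3m-1$ | 4 |

Thus Konno's bilinear device takes the square root of the worst-case ratio. The later strengthenings in (4), including the semidefinite constraint, improve the worst case by at most a constant factor. For $m=22$ the DNN ratio is below $15.3$ in every dimension.

The main step is an extension inequality. A linear map of size at most $R$ on $\mathcal P$ extends to an enclosing simplex on which its size is $O(\sqrt m)R$. We prove the dual statement by minimizing an $\ell_q$ norm. A second-order argument shows that every minimizer has fewer than $(q+3)m$ nonzero terms. We can therefore lower $q$ from $\infty$ to $2$ at a total cost that does not involve $n$.

Section 2 proves the upper estimates. Section 3 proves the lower estimates and settles when the relaxations are exact. Section 4 treats indefinite objectives, Section 5 gives the algorithm, and Section 6 concludes.

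### 1.5 Notations

The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_i$, and $\circ$ is the entrywise product. Inequalities written with $\ge$ are entrywise. The $i$-th column of $X$ is $X_i$. For a matrix $V$ with rows $v_1^\top,\dots,v_n^\top$, we write $\|V\|_q$ for the $\ell_q$ norm of the vector $(\|v_1\|,\dots,\|v_n\|)$. In particular, $\|V\|_2$ is the Frobenius norm. We set

$$\kappa:=\exp\int_0^{1/2}\ln\Big(3+\frac1s\Big)\,ds=\sqrt2\,(5/2)^{5/6}=3.034\ldots$$

## 2 Dimension-Free Upper Estimates

In this section $B\in\mathbb R^{r\times n}$ is a fixed matrix and $R:=\max_{x\in\mathcal P}\|Bx\|$. We call $(x,V)\in\mathcal P\times\mathbb R^{n\times r}$ an *admissible pair* if all columns of $\operatorname{diag}(x)V$ lie in $\mathcal L$. Its *value* is

$$\operatorname{val}(x,V):=\operatorname{trace}\big(B\operatorname{diag}(x)V\big).$$

### 2.1 An estimate in the Frobenius norm

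We recall the theorem of Ball and Prodromou. We include a proof because Section 5 uses its steps.

**Lemma 1** ([3]). *Let $\varphi$ be a positive semidefinite quadratic form on a subspace $W\subseteq\mathbb R^n$. Then some $u\in W\cap[-1,1]^n$ satisfies $\varphi(u)\ge\operatorname{trace}\varphi$.*

*Proof.* We use induction on $j=\dim W$, the case $j=0$ being trivial. Let $\lambda\ge0$ be the least eigenvalue of $\varphi$, with eigenvector $h$, and let $\varphi'=\varphi-\lambda\|\cdot\|^2$. The induction hypothesis on $W\cap h^\perp$ gives $u'\in W\cap[-1,1]^n$ with $\varphi'(u')\ge\operatorname{trace}\varphi-j\lambda$.

Let $u$ be a vertex of $W\cap[-1,1]^n$ that maximizes $\langle\nabla\varphi'(u'),\cdot\rangle$. By convexity, $\varphi'(u)\ge\varphi'(u')$. At least $j$ coordinates of a vertex equal $\pm1$, so $\varphi(u)\ge\varphi'(u)+j\lambda\ge\operatorname{trace}\varphi$. ∎

**Lemma 2.** *For every admissible pair there is $z\in\mathcal P$ with $\operatorname{val}(x,V)\le\|Bz\|\,\|V\|_2$.*

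*Proof.* Let $G=B\operatorname{diag}(x)$, and let $\Pi$ be the orthogonal projection onto the column space $W$ of $V$. Lemma 1 gives $u\in W\cap[-1,1]^n$ with $\|Gu\|\ge\|G\Pi\|_2$. Therefore

$$\operatorname{val}(x,V)=\operatorname{trace}(G\Pi V)\le\|Gu\|\,\|V\|_2.$$

The vectors $x^\pm=(x\pm x\circ u)/2$ lie in $\mathcal L\cap\mathbb R^n_+$. By (2), $x^\pm=t^\pm z^\pm$ with $z^\pm\in\mathcal P$, $t^\pm\ge0$ and $t^++t^-=a^\top x=1$. Since $Gu=t^+Bz^+-t^-Bz^-$, one of the numbers $\|Bz^\pm\|$ is at least $\|Gu\|$. ∎

### 2.2 Descent directions

The next lemma shows that $\|V\|_q$ can be decreased whenever $V$ has many nonzero rows. We find the direction by a trace bound and a dimension count, a device familiar from discrepancy theory [10].

**Lemma 3.** *Let $2\le q<\infty$ and let $(x,V)$ be admissible. Let $S$ be a set of at least $(q+3)m$ indices with $v_i\ne0$, and put $\omega_i=\|v_i\|^{q/2}$. There are numbers $|\alpha_i|\le1$ and vectors $\|\beta_i\|\le2$, for $i\in S$, with the following property. Define*

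$$x_i(t)=x_i\Big(1+\frac{t\alpha_i}{\omega_i}\Big),\qquad v_i(t)=\frac{v_i+t\|v_i\|\beta_i/\omega_i}{1+t\alpha_i/\omega_i}\qquad(i\in S),\tag{6}$$

*and leave the other rows unchanged. Then, for $|t|<\min_S\omega_i$, the pair $(x(t),V(t))$ is admissible and has the same value as $(x,V)$. Moreover, $f(t):=\|V(t)\|_q^q$ satisfies*

$$f''(0)\le-\frac3{qm}.$$

*Proof.* We regard $\mathbb R^S$ as a coordinate subspace of $\mathbb R^n$. Let $D=\operatorname{diag}(x_i\|v_i\|/\omega_i)_{i\in S}$. By (2), the subspace $\{h\in\mathbb R^S:Dh\in\mathcal L\}$ has codimension at most $m-1$ in $\mathbb R^S$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto its orthogonal complement. Let $\hat V$ have the unit rows $\hat v_i=v_i/\|v_i\|$, $i\in S$, and put

$$C:=\Pi\circ(\hat V\hat V^\top).$$

Then $C\succeq0$ by the Schur product theorem, and $\operatorname{trace}C=\operatorname{trace}\Pi\le m-1$.

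Let $\gamma=(q+2)/q\le2$. Given a unit vector $\alpha\in\mathbb R^S$, let the $\beta_i$ be the rows of

$$\beta:=\gamma(\mathbf I-\Pi)\operatorname{diag}(\alpha)\hat V.$$

Direct multiplication gives

$$\langle\hat v_i,\beta_i\rangle=\gamma\big((\mathbf I-C)\alpha\big)_i,\qquad\sum_i\|\beta_i\|^2=\gamma^2\alpha^\top(\mathbf I-C)\alpha\le4.\tag{7}$$

We have $\operatorname{diag}(x(t))V(t)=\operatorname{diag}(x)V+tD\beta$, and the columns of $D\beta$ lie in $\mathcal L$. Hence the pair stays admissible and keeps its value provided that

$$\sum_{i\in S}\frac{x_i\alpha_i}{\omega_i}A_i=0,\qquad\operatorname{trace}(BD\beta)=0.\tag{8}$$

These are $m+1$ homogeneous linear equations in $\alpha$.

For $i\in S$ we have

$$\|v_i(t)\|^q=\omega_i^2\,\varphi_i(t/\omega_i),\qquad\varphi_i(s):=\|\hat v_i+s\beta_i\|^q(1+s\alpha_i)^{-q}.\tag{9}$$

Differentiating twice and using (7), we obtain

$$f''(0)=q\sum_{i\in S}\Big(\|\beta_i\|^2+(q-2)\langle\hat v_i,\beta_i\rangle^2-2q\alpha_i\langle\hat v_i,\beta_i\rangle+(q+1)\alpha_i^2\Big)=q\,\alpha^\top\psi(C)\alpha,$$

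where

$$\psi(\lambda)=\gamma^2(1-\lambda)+(q-2)\gamma^2(1-\lambda)^2-2q\gamma(1-\lambda)+q+1.$$

The polynomial $\psi$ is convex, with $\psi(0)=-4/q^2$ and $\psi(1/(q+2))=0$. Thus

$$\psi(\lambda)\le-\frac4{q^2}\big(1-(q+2)\lambda\big)\qquad\text{for }0\le\lambda\le\frac1{q+2}.\tag{10}$$

The $m+2$ smallest eigenvalues of $C$ are at most

$$\frac{\operatorname{trace}C}{|S|-m-1}\le\frac{m-1}{(q+2)m-1}.$$

Each of them therefore satisfies

$$1-(q+2)\lambda\ge\frac{q+1}{(q+2)m-1}\ge\frac3{4m}.$$

The corresponding eigenvectors span a space of dimension $m+2$, which contains a unit solution $\alpha$ of (8). For this $\alpha$, inequality (10) gives $f''(0)\le-3/(qm)$. ∎

### 2.3 The extension inequality

**Proposition 1.** *Every admissible pair satisfies $\operatorname{val}(x,V)\le\kappa\sqrt m\,R\,\|V\|_\infty$.*

*Proof.* For $0<s\le1/2$, let $N(s)$ be the minimum of $\|V'\|_{1/s}$ over the admissible pairs $(x',V')$ with the same value as $(x,V)$. The minimum is attained, since these pairs form a closed set and $\mathcal P$ is compact. By Lemma 3, a minimizer has fewer than $(3+1/s)m$ nonzero rows. Hölder's inequality, applied to this minimizer, gives

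$$N(s')\le\big((3+1/s)m\big)^{s'-s}N(s)\qquad\text{for }s<s'\le1/2.$$

We also have $N(s)\le n^s\|V\|_\infty$. Applying these estimates along the grid $s_j=j/(2J)$, $j=1,\dots,J$, yields

$$N(1/2)\le n^{1/(2J)}\|V\|_\infty\prod_{j=1}^{J-1}\big((3+1/s_j)m\big)^{1/(2J)}\le n^{1/(2J)}\kappa\sqrt m\,\|V\|_\infty.$$

Here the last inequality holds because $\ln(3+1/s)$ is positive and decreasing. Now let $J\to\infty$, and note that $\operatorname{val}(x,V)\le R\,N(1/2)$ by Lemma 2. ∎

*Remark 1.* Suppose that $\mathcal F$ lies in a ball with center $c$ and radius $R$, and contains the ellipsoid $\{y^0+Eu:\|u\|\le1\}$, where $E\succ0$. Choose $B$ so that $Bx=y-c$ on $\mathcal P$. Let $x$ be the slack vector of $y^0$, and define $V$ by $\operatorname{diag}(x)V=\begin{pmatrix}\mathbf I\\-F^\top\end{pmatrix}E$. This pair is admissible, with $\|V\|_\infty\le1$ and value $\operatorname{trace}E$. So the semi-axes of the ellipsoid sum to at most $\kappa\sqrt m\,R$. The case of a ball is the theorem of [20].

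**Corollary 1.** *For every $\epsilon\in(0,1)$ there are $\theta\in\mathcal T$ and $\Lambda\in\mathbb R^{r\times n}$ such that $\Lambda$ agrees with $B$ on $\mathcal L$ and*

$$\|\Lambda_i\|/\theta_i\le\kappa\sqrt m\,R/(1-\epsilon),\qquad i=1,\dots,n.$$

*Proof.* If $R=0$, take $\Lambda=0$. Otherwise let $\bar R=\kappa\sqrt m\,R$ and fix $x^0\in\mathcal P$ with $x^0>0$. The function

$$p(x,U):=\max_i\ (\|u_i\|-x_i)/x^0_i$$

is sublinear on $\mathbb R^n\times\mathbb R^{n\times r}$.

Suppose that $x$ and the columns of $U$ lie in $\mathcal L$. Then $x'=x+p(x,U)x^0$ lies in $\mathcal L$ and satisfies $x'_i\ge\|u_i\|$. Thus $U=\operatorname{diag}(x')V$ with $\|V\|_\infty\le1$. After scaling, Proposition 1 gives $\operatorname{trace}(BU)\le\bar R\,a^\top x'$, that is,

$$\operatorname{trace}(BU)/\bar R-a^\top x\le p(x,U).$$

By the Hahn–Banach theorem there are $\Lambda$ and $\bar\theta$, agreeing as linear maps on $\mathcal L$ with $B$ and $a$, such that $\operatorname{trace}(\Lambda U)/\bar R-\bar\theta^\top x\le p(x,U)$ for all $(x,U)$. For a unit vector $u$ we have $p(e_i,e_iu^\top)=0$. Hence $\|\Lambda_i\|\le\bar R\,\bar\theta_i$. Take $\theta=(1-\epsilon)\bar\theta+\epsilon a$. ∎

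### 2.4 Ratios of the four bounds

Let $y_*$ minimize $\Phi$ over $\mathcal F$. Affine functions of $y$ are linear functions of $x$ on $\mathcal P$, so there are $B$ and $\ell$ such that

$$\Phi(y)-\Phi_*=\|Q^{1/2}(y-y_*)\|^2+\langle\nabla\Phi(y_*),y-y_*\rangle=\|Bx\|^2+\ell^\top x.\tag{11}$$

Both terms are nonnegative on $\mathcal P$. Hence $R^2\le\Gamma$ and $0\le\ell^\top x\le\Gamma$ on $\mathcal P$.

**Theorem 1.** *For every $m\ge1$,*

$$\rho^{\rm Tuy}(m)\le1+\kappa^2m,\qquad\rho^{\rm DNN}(m)\le\rho^{\rm RLT}(m)\le\rho^{\rm Kon}(m)\le1+\kappa\sqrt m.$$

*Proof.* Take $B$ from (11), and $\theta,\Lambda$ from Corollary 1. The vector $\Gamma\theta-\ell$ lies in the dual cone of $\mathcal L\cap\mathbb R^n_+$, which is $\mathbb R^n_++\mathcal L^\perp$ by Farkas' lemma. After changing $\ell$ by an element of $\mathcal L^\perp$, we may assume that $\ell\le\Gamma\theta$.

The function $\tilde\Phi(x)=\Phi_*+\|\Lambda x\|^2+\ell^\top x$ is convex and agrees with $\Phi$ on $\mathcal P$. For every $i$ and every $z\in\mathcal P$,

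$$\tilde\Phi(e_i/\theta_i)-\Phi_*\le\frac{\kappa^2mR^2}{(1-\epsilon)^2}+\Gamma,$$

$$\tilde\Psi(e_i/\theta_i,z)-\Phi_*=\Big\langle\frac{\Lambda_i}{\theta_i},Bz\Big\rangle+\frac12\Big(\frac{\ell_i}{\theta_i}+\ell^\top z\Big)\le\frac{\kappa\sqrt mR^2}{1-\epsilon}+\Gamma.$$

Use $R^2\le\Gamma$, let $\epsilon\to0$, and apply (4). ∎

*Remark 2.* The DNN test of [18] examines a candidate cut on a part of $\mathcal F$ described by two extra inequalities. Suppose that this part is strictly feasible and that $\Phi\ge0$ on it. By Theorem 1, the test succeeds whenever its threshold is at least $1+\kappa\sqrt{m+2}$ times the true maximum on that part, regardless of $k$. We make no such claim for the unlifted Tuy and Konno bounds, or for the LP bound of [18], which uses only some of the RLT products.

## 3 Tightness and Exactness

### 3.1 Matching lower estimates

Consider a bounded polytope $\{z\in\mathbb R^k:Gz\le\mathbf 1\}$, where $G$ has rows $g_1^\top,\dots,g_N^\top$, and let $\Phi(z)=z^\top Qz$. Taking the slacks of $k$ independent rows as variables puts this problem in the form (1) with $m=N-k$. The matrix $X=\mathbf 1\mathbf 1^\top+GZG^\top$ shows that

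$$\bar\Phi^{\rm DNN}\ge\langle Q,Z\rangle\quad\text{whenever }Z\succeq0\text{ and }g_i^\top Zg_j\ge-1\text{ for all }i,j.\tag{12}$$

We therefore look for normals that define a small polytope and have no very negative inner products. We draw them from the dual of a BCH code [12]. The radius estimate is of Kashin type [7], and we prove it in the manner of the small-ball method [13].

**Lemma 4.** *Let $k=2^t-1\ge3$ and $N=1600k$. There are $g_1,\dots,g_N\in\{\pm1\}^k$ such that $g_i^\top g_j\ge-3\sqrt k$ for all $i,j$, and $\max_ig_i^\top z\ge\|z\|/6$ for all $z\in\mathbb R^k$.*

*Proof.* Index the coordinates by the nonzero elements $\xi$ of the field $\mathbb F_{2^t}$. For independent uniform $b,c\in\mathbb F_{2^t}$, let $g_\xi=(-1)^{\operatorname{Tr}(b\xi+c\xi^3)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

The inner product of any two such vectors has the form $\sum_{\xi\in\mathbb F_{2^t}}(-1)^{\operatorname{Tr}(b'\xi+c'\xi^3)}-1$. If $c'=0$, the sum is nonnegative. If $c'\neq0$, its modulus is at most $2\sqrt{k+1}$ by Weil's bound [11, Theorem 5.38]. So the inner product is at least $-2\sqrt{k+1}-1\ge-3\sqrt k$.

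Next, no set of one to four nonzero field elements has $\sum\xi=\sum\xi^3=0$. For one or two elements this is clear. For three or four it follows from the identity

$$\xi_1^3+\xi_2^3+\xi_3^3+(\xi_1+\xi_2+\xi_3)^3=(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3),$$

with $\xi_3=0$ in the case of three. Hence the coordinates of $g$ are 4-wise independent uniform signs. For $\|z\|=1$, the variable $g^\top z$ has mean $0$, variance $1$ and fourth moment at most $3$. Hölder's inequality gives

$$\mathbb E(g^\top z)_+=\tfrac12\mathbb E|g^\top z|\ge\frac1{2\sqrt3}.$$

Let $g_1,\dots,g_N$ be independent copies of $g$, and let $\varepsilon_i$ be independent uniform signs. We apply symmetrization and then the contraction inequality for the 1-Lipschitz map $s\mapsto s_+$ [9, Lemma 6.3 and Theorem 4.12]. Each costs a factor of $2$, so

$$\mathbb E\sup_{\|z\|=1}\Big|\frac1N\sum_i(g_i^\top z)_+-\mathbb E(g^\top z)_+\Big|\le\frac4N\,\mathbb E\Big\|\sum_i\varepsilon_ig_i\Big\|\le4\sqrt{k/N}=\frac1{10}.$$

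Since $1/(2\sqrt3)-1/10>1/6$, some outcome has both required properties. ∎

**Theorem 2.** *For every $m\ge1$, we have $\rho^{\rm DNN}(m)\ge10^{-4}\sqrt m$ and $\rho^{\rm Tuy}(m)\ge m$.*

*Proof.* Take the vectors of Lemma 4 and $\Phi(z)=\|z\|^2$. Then $\Phi_*=0$ and $\Phi^*\le36$. By (12) with $Z=\mathbf I/(3\sqrt k)$, we have $\bar\Phi^{\rm DNN}\ge\sqrt k/3$. Thus $\rho^{\rm DNN}(1599k)\ge\sqrt k/108$.

If $m\ge4797$, the largest $k=2^t-1$ with $1599k\le m$ satisfies $k\ge m/4797$, and the first claim follows. For smaller $m$ it follows from $\rho^{\rm DNN}(m)\ge1$.

For the second claim, take $\mathcal F=[0,2]^m$ and $\Phi(y)=\|y-\mathbf 1\|^2$, so that $\Phi_*=0$ and $\Gamma=m$. Every $\theta\in\mathcal T$ has $\theta_j=\theta_{m+j}=\pi_j/2$ with $\sum_j\pi_j=1$. The vertices of the simplex are

$$c^j\pm(e_j-e_{m+j})/\pi_j,\qquad\text{where }c^j=(e_j+e_{m+j})/\pi_j.$$

The direction $e_j-e_{m+j}$ is parallel to $\mathcal P$, so the quadratic part of any extension $\tilde\Phi$ equals $1$ on it. The mean of $\tilde\Phi$ over the $j$-th pair of vertices is therefore $\tilde\Phi(c^j)+\pi_j^{-2}$. Averaging with the weights $\pi_j$ and using convexity, we get

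$$\max_i\tilde\Phi(e_i/\theta_i)\ge\tilde\Phi\Big(\sum_j\pi_jc^j\Big)+\sum_j\frac1{\pi_j}\ge\tilde\Phi(\mathbf 1)+m^2=m^2.\qquad∎$$

*Remark 3.* For the RLT bound, (12) holds for symmetric $Z$ without the condition $Z\succeq0$. Let $m\ge2$ be a power of two and let $Z$ be the Sylvester–Hadamard matrix of order $m$. On $[-1,1]^m$ with $Q=\sqrt m\,\mathbf I+Z$, we have $\Phi^*\le2m^{3/2}$ and $\langle Q,Z\rangle=m^2$. Hence $\rho^{\rm RLT}(m)\ge\sqrt m/2$ for these $m$.

### 3.2 Exactness with two constraints

**Theorem 3.** *If $m\le2$, then $\bar\Phi^{\rm RLT}=\bar\Phi^{\rm DNN}=\Phi^*$ for every instance of (1). If $m\ge3$, then $\rho^{\rm DNN}(m)\ge9/8$.*

*Proof.* The second claim is the familiar triangle example. On $[-1,1]^3$ the function $3\|z\|^2-(\mathbf 1^\top z)^2$ has range $[0,8]$, while $Z=(3\mathbf I-\mathbf 1\mathbf 1^\top)/2$ gives the value $9$ in (12).

Now let $m\le2$ and $H^*=\Phi^*aa^\top-H$. We must show that $\langle H^*,X\rangle\ge0$ for all $X\in\mathcal X$. Consider

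$$\mathcal K:=\{0\}\cup\{x\in\mathcal L:a^\top x>0,\ x^\top H^*x\ge0\}.$$

This cone is generated by the slack vectors of the convex set $\{y\in\mathbb R^k:\Phi(y)\le\Phi^*\}$. It is convex and pointed, and it contains $\mathcal L\cap\mathbb R^n_+$. It has two further properties.

(i) If $x,z\in\mathcal K$, then $x^\top H^*z\ge0$. This is inequality (5) for $\Phi$.

(ii) If $x\in\mathcal L$ and neither $x$ nor $-x$ lies in $\mathcal K$, then $x^\top H^*x\le0$. For $a^\top x\ne0$ this follows from the definition of $\mathcal K$, and for $a^\top x=0$ it follows from $Q\succeq0$.

By (2), $\mathcal L=c^\perp$ for some vector $c$, possibly zero. After a positive rescaling of the coordinates we may assume that $c_i\in\{1,-1,0\}$. The relation $e_i-e_j\in\mathcal K$ is a partial order on each of the classes $\{i:c_i=1\}$ and $\{i:c_i=-1\}$. For $i$ in one of these classes, choose a minimal element $\sigma(i)$ of the class with $e_i-e_{\sigma(i)}\in\mathcal K$.

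Define a matrix $M$ by $Me_i=e_{\sigma(i)}$ if $c_i\ne0$, and $Me_i=0$ otherwise. Then $M\ge0$, $c^\top M=c^\top$, and $e_i-Me_i\in\mathcal K$ for all $i$. For $X'=MXM^\top$ we have

$$X-X'=\sum_i(e_i-Me_i)X_i^\top+\sum_i(MX_i)(e_i-Me_i)^\top.$$

All the vectors on the right lie in $\mathcal K$, so (i) gives $\langle H^*,X\rangle\ge\langle H^*,X'\rangle$.

The matrix $X'$ is nonnegative, is supported on minimal indices, and satisfies $X'c=0$. Comparing entries, and using $X'c=0$ on the diagonal, we find

$$X'=\sum_{c_i=1,\ c_j=-1}X'_{ij}(e_i+e_j)(e_i+e_j)^\top-\sum_{i<j,\ c_i=c_j\ne0}X'_{ij}(e_i-e_j)(e_i-e_j)^\top.$$

In the first sum, $e_i+e_j\in\mathcal K$. Each nonzero term of the second sum involves two distinct minimal elements, which are incomparable, so (ii) applies to $e_i-e_j$. Hence $\langle H^*,X'\rangle\ge0$. ∎

## 4 Indefinite Objectives

The RLT and DNN bounds make sense for every symmetric $Q$. Let $\rho^{\rm RLT}_\pm(m)$ and $\rho^{\rm DNN}_\pm(m)$ be their worst-case ratios over this larger class. The next theorem shows that the square root in Theorem 1 is due to convexity. Its lower estimate uses random Cayley graphs, as in [1].

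**Theorem 4.** *For every $m\ge1$, we have $m/2\le\rho_\pm^{\rm DNN}(m)\le\rho_\pm^{\rm RLT}(m)\le3m-1$.*

*Proof.* We begin with the upper estimate. Normalize $\Phi_*=0$ and $\Phi^*=1$, and let $H_0=H-\frac12aa^\top$. Then $|z^\top H_0z|\le1/2$ on $\mathcal P$. Applying this to $z$, $z'$ and their midpoint gives $|z^\top H_0z'|\le3/2$ for $z,z'\in\mathcal P$.

Define a norm on $\mathbb R^n$ by

$$\|h\|_{\mathcal P}:=\min\{a^\top x:x\in\mathcal L,\ -x\le h\le x\}.$$

For $h\in\mathcal L$, write $h=(x+h)/2-(x-h)/2$ with the minimizing $x$. By (2), we obtain

$$|h^\top H_0z|\le\tfrac32\|h\|_{\mathcal P}\qquad(h\in\mathcal L,\ z\in\mathcal P).\tag{13}$$

By Auerbach's lemma, the normed quotient $\mathbb R^n/\mathcal L$ has a basis of unit vectors whose coordinate functionals have norm one. Lifting it, we get a projection $\Lambda=\mathbf I-\sum_{j=1}^{m-1}u^j(f^j)^\top$ onto $\mathcal L$, where $\|u^j\|_{\mathcal P}=1$ and $|(f^j)^\top h|\le\|h\|_{\mathcal P}$ for all $h$.

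Let $x\in\mathcal P$. Every $h$ with $-x\le h\le x$ has $\|h\|_{\mathcal P}\le1$. Hence $\sum_ix_i|f^j_i|\le1$ for each $j$, and $x_i\|e_i\|_{\mathcal P}\le1$ for each $i$. A vertex of $\mathcal P$ has at most $m$ nonzero coordinates, so the linear function $\sum_ix_i\|e_i\|_{\mathcal P}$ is at most $m$ on $\mathcal P$. Therefore

$$\sum_ix_i\|\Lambda e_i\|_{\mathcal P}\le2m-1.$$

For $X\in\mathcal X$ we have $X=\Lambda X$. Now (3) and (13) give

$$\langle H,X\rangle=\frac12+\sum_ix_i(\Lambda e_i)^\top H_0z^i\le\frac12+\frac32(2m-1)=3m-1.$$

For the lower estimate we may assume $m\ge2$. Let $t$ be a large integer and $N=2m^2t$. For each pair $1\le i<j\le m$, draw a list $S_{ij}$ of $N$ independent uniform elements of $\mathbb F_2^t$. With positive probability, both of the following hold.

(a) Every nontrivial character of $\mathbb F_2^t$ has mean in $[-1/m,1/m]$ on every list. By Hoeffding's inequality this fails with probability at most $m^22^te^{-t}$.

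(b) No nonempty selection of at most one entry from each list sums to zero. This fails with probability at most $(N+1)^{m^2}2^{-t}$.

Let $\mathcal P$ be the product of $m$ simplices given by $x_{i,u}\ge0$ and $\sum_{u\in\mathbb F_2^t}x_{i,u}=1$. It has the required form, with one coordinate of each simplex serving as a slack. Put

$$\Phi(x)=\sum_{i<j}\ \sum_{u,v:\ u+v\in S_{ij}}x_{i,u}x_{j,v}.$$

This function is affine in each block, so its maximum is attained at a vertex. A vertex assigns a label $u_i$ to each $i$, and $\Phi$ counts the pairs with $u_i+u_j\in S_{ij}$. The sums $u_i+u_j$ cancel around any cycle, so by (b) these pairs form a forest. Thus $1\le\Phi^*\le m-1$. Equal labels give $\Phi_*=0$.

Let $\mu_{ij}=\mu_{ji}$ be the empirical distribution of $S_{ij}$, and let $\mu_{ii}$ be the point mass at $0$. Set

$$X_{(i,u),(j,v)}=2^{-t}\mu_{ij}(u+v).$$

Each column has all its block sums equal to $2^{-t}$, so $X\in\mathcal X$. The Fourier transform splits $2^tX$ into blocks of order $m$, one for each character. The trivial character gives $\mathbf 1\mathbf 1^\top$. The other blocks have unit diagonal and are diagonally dominant by (a). Hence $X\succeq0$. Each pair $i<j$ contributes $1$ to the objective value of $X$, so the ratio is at least $\binom m2/(m-1)=m/2$. ∎

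## 5 Algorithm

By Theorem 1, a single LP estimates the optimal value of (1) with ratio $O(\sqrt m)$. We now turn the proof into a method that also finds a feasible point.

### 5.1 Rounding the RLT solution

**Algorithm 1.**

1. Compute the decomposition (11), and a maximizer $z^0$ of $\ell^\top x$ over $\mathcal P$.
2. Maximize $\langle B^\top B,X\rangle$ over $\mathcal X$. If the optimal value is $0$, return $z^0$. Otherwise write the solution as in (3) and set $v_i=Bz^i$.
3. Let $q_0$ be the least power of two with $q_0\ge\max(4,\log_2n)$. For $q=q_0,q_0/2,\dots,4$, repeat the following.
   - Put $f=\|V\|_q^q$ and $S=\{i:\|v_i\|^q\ge f/n^2\}$. If $|S|<(q+3)m$, end the phase for this $q$.
   - Otherwise apply Lemma 3, and let $t^2=f/(2048\,q^5mn^3)$. Replace $(x,V)$ by whichever of the two pairs $(x(\pm t),V(\pm t))$ has the smaller $\|V\|_q$.
4. Compute $z$ from Lemma 2. Return the best of $z,z^0,z^1,\dots,z^n$.

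### 5.2 Guarantee of the algorithm

**Theorem 5.** *Algorithm 1 returns a point $\hat y\in\mathcal F$ with*

$$\Phi^*-\Phi_*\le(1+12\sqrt m)\big(\Phi(\hat y)-\Phi_*\big).$$

*It solves one convex QP. Apart from this, it uses a number of LPs, symmetric eigendecompositions, square roots and real arithmetic operations that is polynomial in $n$.*

*Proof.* The optimal value in step 2 is at least $R^2$. If it is zero, then $z^0$ is optimal. Otherwise $R>0$. Since $\operatorname{diag}(x)V=XB^\top$, the initial pair is admissible, with value $\langle B^\top B,X\rangle\ge R^2$. Let $R_1=\max_{i\ge1}\|Bz^i\|\le R$.

We first estimate the progress of one update. The function in (9) equals

$$\varphi_i(s)=\big(1+2s\langle\hat v_i,\beta_i\rangle+s^2\|\beta_i\|^2\big)^{q/2}(1+s\alpha_i)^{-q}.$$

It is analytic on the complex disc $|s|\le1/(4q)$, where its modulus is at most $(1+2|s|)^q(1-|s|)^{-q}<3$. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $3(4q)^j$. For real $|s|\le1/(8q)$ it follows that

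$$\tfrac12\big(\varphi_i(s)+\varphi_i(-s)\big)\le1+\tfrac12\varphi_i''(0)s^2+4(4qs)^4.$$

On $S$ we have $\omega_i^2\ge f/n^2$, so $|t|/\omega_i\le1/(8q)$. Summing over $S$ and using Lemma 3, we get

$$\min_\pm\|V(\pm t)\|_q^q\le f-\frac{3t^2}{2qm}+\frac{1024\,q^4n^3t^4}{f}=f\Big(1-\frac1{2048\,q^6m^2n^3}\Big).\tag{14}$$

When the phase for $q$ ends, splitting the sum according to $S$ gives

$$\sum_i\|v_i\|^{q/2}\le\sqrt{(q+3)mf}+\sqrt f\le2\sqrt{qmf}.$$

This says that $\|V\|_{q/2}\le(4qm)^{1/q}\|V\|_q$. Initially $\|V\|_{q_0}\le n^{1/q_0}R_1\le2R_1$. Hence, throughout step 3 for the current $q$, and at its end for $q=2$,

$$\|V\|_q\le2R_1\prod_{j\ge2}(2^{j+2}m)^{2^{-j}}=2^{7/2}\sqrt m\,R_1\le12\sqrt m\,R_1.\tag{15}$$

The value of the pair never changes, so Lemma 2 gives $\|V\|_q\ge\|V\|_2/\sqrt n\ge R/\sqrt n$. Together with (14) and (15), this limits each phase to $O(q^7m^2n^3\log n)$ updates, where $q=O(\log n)$. Step 4 needs at most $n$ LPs and $n$ eigendecompositions, by the proof of Lemma 1.

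Finally, let $\eta=\Phi(\hat y)-\Phi_*$. By (11), $\eta$ is at least each of $R_1^2$, $\|Bz\|^2$ and $\ell^\top z^0$. Lemma 2 and (15) give

$$R^2\le12\sqrt m\,R_1\|Bz\|\le12\sqrt m\,\eta.$$

Therefore $\Gamma\le R^2+\ell^\top z^0\le(1+12\sqrt m)\eta$. ∎

## 6 Conclusion

The worst-case ratio of the DNN bound for concave QP with $m$ constraints is $\Theta(\sqrt m)$, with no restriction on the dimension. The lifted Konno bound and the RLT bound already achieve this order, and the RLT solution can be rounded to a feasible point of matching quality. The order becomes $m$ for the lifted Tuy bound, and also for the RLT and DNN bounds when the objective is indefinite. We have not determined the best constants. In particular, it remains open whether the semidefinite constraint improves the leading constant in the worst-case ratio.
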